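# A LIMIT PERIODICITY THEOREM FOR BOUNDED NONEXPANSIVE ITERATIONS IN REAL $\ell^p$, $1\le p<\infty$, $p\ne2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterates of nonexpansive self-mappings of the real space $\ell^p$, $1\le p<\infty$, $p\neq2$, without compactness, relaxation or averaging. Every bounded orbit is shown to approach a limit periodic orbit, weakly if $p>1$ and weak\* if $p=1$. For $p>1$, each coordinate is asymptotically periodic. It follows that every bounded trajectory of a strongly continuous nonexpansive semigroup on these spaces converges in the same topology. Both conclusions fail in $\ell^2$ and in $L^p[0,1]$. For $p>1$, we give an application to forward-backward splitting with diminishing steps and a Hölder continuous accretive forward operator.

## 1. INTRODUCTION

In what follows, $B$ is the real sequence space $\ell^p$, $1\le p<\infty$, and $u(i)$ is the $i$-th coordinate of $u\in B$. We write $u_n\rightharpoonup u$ if $\{u_n\}$ is bounded and $u_n(i)\to u(i)$ for every $i$. This is weak convergence for $p>1$ and weak\* convergence for $p=1$.

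A mapping $T:C\to C$, where $C\subset B$, is *nonexpansive* if $\|Tu-Tv\|\le\|u-v\|$ for all $u,v\in C$. Its set of fixed points is $Fix(T)$. The set $C$ is a *nonexpansive retract* if some nonexpansive $Q:B\to C$ is the identity on $C$. Examples are $B$ itself, its positive cone and the finite-dimensional spaces $\ell^p_N$.

A set-valued operator $A$ is *accretive* if
$$\|u-v\|\le\|u-v+\lambda(u'-v')\|\qquad(u'\in Au,\ v'\in Av,\ \lambda>0).$$
It is *$m$-accretive* if, in addition, $I+\lambda A$ is onto for every $\lambda>0$.

Yuan [24] proved weak convergence of a splitting algorithm in uniformly convex and 2-uniformly smooth spaces, a class which contains $\ell^p$ for $p\geq2$. The algorithm finds a fixed point of a strict pseudocontraction which is also a zero of $S+M$, where $M$ is $m$-accretive and $S$ is inverse-strongly accretive. As in the theorems of Opial [17] and Reich [20], the argument needs the fixed-point residuals to tend to zero. Relaxation and inverse-strong accretivity ensure this.

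We ask what happens without such assumptions, when a mapping is only nonexpansive or an operator is only accretive. The classical answer concerns Cesàro means [2, 6]. In a Hilbert space, rotations prevent convergence of the orbits themselves, and convergence of a semigroup needs a further hypothesis such as demipositivity [5].

Two simple motions occur in every $\ell^p$. The first is the right shift, which [24] recalls as a mapping of the simplex of $\ell^1$ without fixed points. Its orbits tend to zero coordinatewise. The second is a permutation of the coordinates with finite cycles. Its orbits are *limit periodic*, that is, uniform limits of periodic sequences. Our main result, Theorem 3.1, says that for $p\ne2$ no other asymptotic behavior is visible in the coordinates. If $T$ is a nonexpansive self-mapping of a nonexpansive retract of $B$ and $\{T^nx\}$ is bounded, then
$$T^nx-a_n\rightharpoonup0$$
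for a limit periodic orbit $\{a_n\}$ of $T$. In this setting, periodic points are therefore the only obstruction to convergence of bounded orbits, and in continuous time there is no obstruction.

The closest earlier results are finite-dimensional. Convergence of bounded orbits to periodic orbits is due to Akcoglu and Krengel [1] in $\ell^1_N$. For $\ell^p_N$ with $1<p<\infty$, $p\ne2$, and for other strictly convex norms, see Sine [22] and Lemmens and van Gaans [14]. These results rest on the fact that $T$ is an isometry on the compact limit set of an orbit. In infinite dimensions that set may be empty, and $T$ need not be weakly continuous. Indeed, the corresponding theorem for the maximum norm [15] has no analogue in $c_0$; see Remark 3.5.

For linear Markov operators on $\ell^1$, the coordinatewise behavior is described by Kolmogorov's limit theorem for countable chains [7]. Theorem 3.1 may be viewed as a nonlinear counterpart. Krengel, Lin and Wittmann [13] obtained weak limit theorems for averages and relaxed iterates of order preserving $L^1$-nonexpansive mappings which decrease the $L^\infty$ norm. The special role of real scalars and $p\ne2$ for linear contraction semigroups was studied by Glück [10]. To our knowledge, Theorem 3.1 is new for every $p\neq2$.

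The proof has a local and a global part. The local part shows that each limit of time translates of the orbit splits into a limit periodic term and a term which disperses like a shift. It uses the equimeasurability principle of Plotkin and Rudin [19, 21] for $p>1$, and lattice operations, as in the finite-dimensional theory [15], for $p=1$. The global part shows that the dispersing term vanishes.

Section 2 collects the tools. Section 3 contains the theorem, its consequences, examples showing the need for its restrictions, and the application to splitting.

## 2. PRELIMINARIES

A sequence $\{a_n\}_{n\in\mathbb Z}$ in $B$ is limit periodic if and only if
$$\lim_{m\to\infty}\ \sup\{\|a_{n+h}-a_n\|:n\in\mathbb Z,\ h\in m!\,\mathbb Z\}=0.$$
Its range is then relatively compact, and $a_{n+m!}\to a_n$ as $m\to\infty$. Hence a limit periodic sequence which converges coordinatewise as $n\to\infty$ is constant. Likewise, a monotone limit periodic real sequence is constant.

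For $p>1$, put $p'=p/(p-1)$ and $t^{\langle p-1\rangle}=|t|^{p-1}\operatorname{sign}t$. The duality mapping $J_p:B\to\ell^{p'}$ is given by $(J_pu)(i)=u(i)^{\langle p-1\rangle}$. It is the derivative of $\|\cdot\|^p/p$ and is uniformly continuous on bounded sets.

**Lemma 2.1** ([3, 17]). *If $u_n\rightharpoonup u$, then, for every $z\in B$,*
$$\|u_n-z\|^p-\|u_n-u\|^p\to\|u-z\|^p.$$

**Lemma 2.2** ([4] for $p>1$, [11] for $p=1$). *Let $K\subset B$ be nonempty, bounded, convex and closed under $\rightharpoonup$. Then every nonexpansive self-mapping of $K$ has a fixed point.*

**Lemma 2.3** ([6]). *Let $p>1$ and let $K\subset B$ be bounded, closed and convex. There is a continuous strictly increasing function $\gamma$ with $\gamma(0)=0$ such that*
$$\gamma\big(\|W(tu+(1-t)v)-tWu-(1-t)Wv\|\big)\le\|u-v\|-\|Wu-Wv\|$$
*for all nonexpansive $W:K\to B$, all $u,v\in K$ and all $t\in[0,1]$.*

The next lemma is a known form of the equimeasurability principle [19, 21]. We include a short proof.

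**Lemma 2.4.** *Suppose that $r>0$ is not an even integer. The functions $\xi\mapsto|\langle b,\xi\rangle|^r$, $b\in\mathbb R^k$, span a uniformly dense subspace of the even continuous functions on the unit sphere of $\mathbb R^k$.*

*Proof.* For $k=2$, the closed span is invariant under rotations, and for every integer $m$,
$$\int_{-\pi/2}^{\pi/2}\cos^r\theta\,\cos(2m\theta)\,d\theta=\frac{\pi\,\Gamma(r+1)}{2^r\,\Gamma(1+\frac r2+m)\,\Gamma(1+\frac r2-m)}\ne0.$$
So the closed span contains all the functions $\cos2m\theta$ and $\sin2m\theta$, which settles this case.

For general $k$, let an even signed measure $\eta$ on the sphere annihilate the given functions. Apply the planar case to $(s,t)\mapsto|s|^re^{\mathrm it/s}$, extended by zero at $s=0$. This gives
$$\int_{\{\xi_l\ne0\}}|\xi_l|^re^{\mathrm i\langle b,\xi\rangle/\xi_l}\,d\eta(\xi)=0\qquad(b\in\mathbb R^k,\ 1\le l\le k).$$
Thus the image of $|\xi_l|^r\eta$ under $\xi\mapsto\xi/\xi_l$ is zero. This map identifies only antipodal points, so $\eta$ vanishes on $\{\xi_l\ne0\}$ for each $l$. Hence $\eta=0$, and the Hahn–Banach theorem finishes the proof. $\square$

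Let $C$ be closed and convex with $0\in C$, and let $T:C\to C$ be nonexpansive with $T0=0$. A bounded sequence $\{u_n\}$ in $C$, defined for all large $n$, is an *almost orbit* (cf. [6, 16]) if
$$\lim_{n\to\infty}\ \sup_{m\ge0}\|T^mu_n-u_{n+m}\|=0.$$
We denote by $u\sqcap v$ the coordinatewise median of $0$, $u$ and $v$. This operation is Lipschitz, commutative and associative.

**Lemma 2.5.** *In the setting just described, the following hold.*

(a) *Let $V:C^k\to[0,\infty)$ be uniformly continuous on bounded sets and satisfy $V(Tu^1,\dots,Tu^k)\le V(u^1,\dots,u^k)$. Then $V$ converges along every $k$-tuple of almost orbits.*

(b) *If $p>1$, a convex combination of almost orbits, with fixed coefficients, is an almost orbit.*

(c) *If $p=1$, $C=B$, and $\{u_n\}$, $\{v_n\}$ are almost orbits, then $\{u_n\sqcap v_n\}$ is an almost orbit.*

*Proof.* (a) The values $V_n$ satisfy $V_{n+m}\le V_n+\varepsilon_n$ for all $m$, where $\varepsilon_n\to0$. Hence $\limsup V_n\le\liminf V_n<\infty$.

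(b) It is enough to treat two almost orbits. By (a), $\|u_n-v_n\|$ converges. So $\|u_n-v_n\|-\|T^mu_n-T^mv_n\|\to0$ uniformly in $m$. Now apply Lemma 2.3 with $W=T^m$.

(c) Put $V(u,v)=\frac12(\|u\|+\|v\|+\|u-v\|)$. Checking each coordinate gives
$$\|w\|+\|w-u\|+\|w-v\|\ge V(u,v)+\|w-u\sqcap v\|,$$
with equality for $w=u\sqcap v$. Since $T^m$ is nonexpansive and fixes $0$, it follows that
$$\|T^m(u\sqcap v)-T^mu\sqcap T^mv\|\le V(u,v)-V(T^mu,T^mv).$$
By (a), the right-hand side tends to zero along $(u_n,v_n)$, uniformly in $m$. $\square$

The last lemma is needed only for the applications. Put $|Au|=\inf\{\|v\|:v\in Au\}$.

**Lemma 2.6** ([8, 12]; see also [18]). *Let $p>1$ and let $A$ be $m$-accretive in $B$.*

(a) *$A$ generates a strongly continuous nonexpansive semigroup $\{U(t)\}$ on $D=\overline{Dom(A)}$. Its set of common fixed points is $A^{-1}(0)$. For $u\in D$, one has $(I+\lambda A)^{-1}u\to u$ as $\lambda\downarrow0$.*

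(b) *Let $u_{n+1}=(I+\lambda_nA)^{-1}u_n$ with $\lambda_n>0$. From the second term on, $|Au_n|$ is finite and nonincreasing, and*
$$\Big\|u_n-U\Big(\sum_{k=m}^{n-1}\lambda_k\Big)u_m\Big\|\le|Au_m|\Big(\sum_{k=m}^{n-1}\lambda_k^2\Big)^{1/2}\qquad(n>m).$$

(c) *If $S:B\to B$ is continuous and accretive, then $S+A$ is $m$-accretive.*

## 3. MAIN RESULTS

**Theorem 3.1.** *Let $B$ be the real space $\ell^p$, where $1\le p<\infty$ and $p\ne2$. Assume that either*

(i) *$C$ is a nonexpansive retract of $B$, or*

(ii) *$p>1$ is not an even integer and $C\subset B$ is closed and convex.*

*Let $T:C\to C$ be nonexpansive, let $x\in C$, and suppose that $x_n=T^nx$ is bounded. Then $Fix(T)\ne\emptyset$, and there is a unique limit periodic sequence $\{a_n\}_{n\in\mathbb Z}$ in $B$ such that*
$$x_n-a_n\rightharpoonup0.$$
*This sequence lies in $C$ and satisfies $Ta_n=a_{n+1}$.*

*If $p>1$, each sequence $\{a_n(i)\}_{n\in\mathbb Z}$ is periodic, and its least period $P_i$ satisfies*
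$$\sum_{n=1}^{P_i}|a_n(i)-z(i)|^p\le2\|x-z\|^p\qquad(z\in Fix(T)).\tag{3.1}$$

*Proof.* Uniqueness follows from the first paragraph of Section 2.

In case (i), replace $T$ by $TQ:B\to B$, where $Q$ is a nonexpansive retraction onto $C$. This leaves $\{x_n\}$ unchanged, and all fixed points and two-sided orbits of $TQ$ lie in $C$. So we may assume $C=B$ in this case. In both cases, $C$ is now convex and closed under $\rightharpoonup$.

By Lemma 2.1, the function $z\mapsto\limsup_n\|x_n-z\|^p$ is a supremum of functions of the form $\|y-z\|^p+c$. Its sublevel sets in $C$ are therefore closed under $\rightharpoonup$. They are also bounded, convex and $T$-invariant. Lemma 2.2 gives $Fix(T)\ne\emptyset$. We translate an arbitrarily chosen fixed point to $0$ and put $R=\|x\|$. Then $\|x_n\|$ decreases to some $r\le R$.

Call $y=\{y_j\}_{j\in\mathbb Z}$ a *limit trajectory* if there is a strictly increasing sequence $\{n_k\}$ such that $x_{n_k+j}\rightharpoonup y_j$ for all $j$. Let $\mathcal Y$ be the set of limit trajectories. By a diagonal argument, every sequence of integers tending to infinity has a subsequence which defines one. The set $\mathcal Y$ is closed under convergence of all the entries $y_j(i)$. It is invariant under the shift $(\sigma y)_j=y_{j+1}$ and its inverse. We use $\sigma$ for scalar sequences too, and write $y(i)=\{y_j(i)\}_{j\in\mathbb Z}$.

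The rest of the proof has six steps. The first three show that every $y\in\mathcal Y$ has a decomposition $y_j=g_j+d_j$ with the following properties:

- **(D1)** $\{g_j\}$ is limit periodic.
- **(D2)** $d_j\rightharpoonup0$ as $j\to+\infty$.
- **(D3)** For all $L,\varepsilon>0$ there is $K$ such that, whenever $\|e\|\le L$, fewer than $K$ indices $j$ satisfy $\|e-d_j\|<\|e\|-\varepsilon$.

**Step 1.** Let $p>1$ and let $F\subset\mathbb Z$ be finite and nonempty. Let $v:\mathbb R^F\to\mathbb R$ be continuous, with $v(t\xi)=|t|^pv(\xi)$ for all real $t$. We show that the limit
$$\Lambda(v)=\lim_{n\to\infty}\sum_iv\big((x_{n+j}(i))_{j\in F}\big)\tag{3.2}$$
exists.

An error of at most $\varepsilon\sum_j|\xi_j|^p$ in $v$ changes the sums by at most $\varepsilon|F|R^p$. So it suffices to treat a family of functions $v$ whose span is dense on the sphere.

Take real numbers $b_j$ with $|b_j|\le1/(2|F|)$, and set
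$$z_n=\frac1{2|F|}\sum_{j\in F}x_{n+j},\qquad u_n=z_n+\sum_{j\in F}b_jx_{n+j},\qquad u_n^j=z_n+b_jx_{n+j}.$$
These are fixed convex combinations of $0$ and the orbits $\{x_{n+j}\}_n$. By Lemma 2.5(b), they are almost orbits. Hence $\|u_n-z_n\|$ converges. After scaling, this proves (3.2) for $v(\xi)=|\langle b,\xi\rangle|^p$ and every $b\in\mathbb R^F$. If $p$ is not an even integer, Lemma 2.4 completes the step.

If $p$ is an even integer, then $p\ge4$ and $C=B$. For $s\ge0$, define
$$V_s\big(z,(u^j)_{j\in F}\big)=\inf_{\|h\|\le s}\ \frac1p\sum_{j\in F}\|z+h-u^j\|^p.$$
This function is Lipschitz on bounded sets. It does not increase when $T$ is applied to all its arguments, because $h$ can be replaced by $T(z+h)-Tz$. So it converges along $(z_n,(u_n^j))$.

The uniform continuity of $J_p$ on bounded sets gives
$$\frac{V_0-V_s}{s}\longrightarrow\Big\|\sum_{j\in F}J_p(z-u^j)\Big\|_{p'}\qquad(s\downarrow0),$$
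uniformly on bounded sets. Therefore $\|\sum_jJ_p(b_jx_{n+j})\|_{p'}$ converges as $n\to\infty$. After scaling, (3.2) holds for all the functions
$$v(\xi)=\Big|\sum_{j\in F}b'_j\,\xi_j^{\langle p-1\rangle}\Big|^{p'},\qquad b'\in\mathbb R^F.$$
Since $1<p'<2$, Lemma 2.4 applies in the variables $\xi_j^{\langle p-1\rangle}$ and completes the step.

**Step 2.** We construct the decomposition for $p>1$.

For $w\in\mathbb R^{\mathbb Z}\setminus\{0\}$, define
$$\mu(w)=\sup_{y\in\mathcal Y}\ \sum_{(i,t):\ y(i)=tw}|t|^p.$$
This is finite, because $\mu(w)|w_j|^p\le R^p$ for each $j$. Moreover, $\mu(\sigma w)=\mu(w)$ and $\mu(tw)=|t|^{-p}\mu(w)$ for $t\ne0$.

Let $\mathcal W$ be the set of all $w$ with $\mu(w)=1$, where $w$ and $-w$ are identified. Distinct elements of $\mathcal W$ are not proportional, and $\sigma$ permutes $\mathcal W$. We claim that
$$\sum_{w\in\mathcal W}|w_0|^p\le R^p.\tag{3.3}$$

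Take distinct $w^1,\dots,w^N\in\mathcal W$ with $w_0^l\ne0$. Choose a finite set $F\ni0$ on which no two of them are proportional. On the projective space of $\mathbb R^F$, choose continuous functions $\chi_l\ge0$ with $\sum_l\chi_l\le1$ and $\chi_l([w^l|_F])=1$. Put
$$v_l(\xi)=|\xi_0|^p\chi_l([\xi]),\qquad v_l(0)=0.$$
Since (3.2) is a limit along the full sequence, Fatou's lemma gives $\sum_iv_l(y(i)|_F)\le\Lambda(v_l)$ for *every* $y\in\mathcal Y$. Taking the supremum over $y$ separately for each $l$ yields $|w^l_0|^p\le\Lambda(v_l)$. As $\sum_l\Lambda(v_l)\le R^p$, the claim follows.

Now fix $y\in\mathcal Y$. Each nonzero $y(i)$ has the form $t_iw$ for a unique class $w\in\mathcal W$. The sum of $|t_i|^p$ over the coordinates belonging to one class is at most $1$.

Let $\mathcal W_f$ and $\mathcal W_\infty$ be the unions of the finite and of the infinite $\sigma$-orbits in $\mathcal W$. Let $g_j$ be the restriction of $y_j$ to the coordinates belonging to $\mathcal W_f$, and put $d_j=y_j-g_j$. For finitely supported real coefficients $b_j$, we obtain
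$$\Big\|\sum_jb_jg_j\Big\|^p\le\sum_{w\in\mathcal W_f}\Big|\sum_jb_jw_j\Big|^p,\qquad\Big\|\sum_jb_jd_j\Big\|^p\le\sum_{w\in\mathcal W_\infty}\Big|\sum_jb_jw_j\Big|^p.\tag{3.4}$$

If the orbit of $w$ has $q$ elements, then $\sigma^qw=\pm w$. So $w$ has period $2q$, and $\sum_{j=1}^{2q}|w_j|^p\le2R^p$ by (3.3). Consequently each $g(i)$ is periodic, and its least period $P_i$ satisfies
$$\sum_{j=1}^{P_i}|g_j(i)|^p\le2R^p.\tag{3.5}$$
The sets $\mathcal W_m=\{w\in\mathcal W_f:\sigma^{m!}w\ne w\text{ as sequences}\}$ are $\sigma$-invariant and decrease to the empty set. For $h\in m!\,\mathbb Z$, (3.4) gives
$$\|g_{j+h}-g_j\|\le2\Big(\sum_{w\in\mathcal W_m}|w_0|^p\Big)^{1/p}.$$
By (3.3), the right-hand side tends to zero as $m\to\infty$. This is (D1).

Choose one representative $w^\alpha$ of each infinite orbit. By (3.3), the array $f=(w^\alpha_j)_{\alpha,j}$ satisfies $\|f\|_p\le R$. In particular $w_j^\alpha\to0$ as $j\to\infty$, which gives (D2).

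For distinct $j_1,\dots,j_K$ and any finitely supported array $f'$, (3.4) gives
$$\Big\|\frac1K\sum_{l=1}^Kd_{j_l}\Big\|\le\Big\|\frac1K\sum_{l=1}^K\sigma^{j_l}f\Big\|_p\le\|f-f'\|_p+K^{\frac1p-1}\|f'\|_1.$$
Thus these averages tend to zero as $K\to\infty$, uniformly in the choice of indices. If $\|e-d_{j_l}\|<\|e\|-\varepsilon$ for every $l$, then convexity shows that the average has norm greater than $\varepsilon$. This proves (D3).

**Step 3.** We construct the decomposition for $p=1$.

Give $E=\mathbb N\times(\mathbb R\setminus\{0\})$ the product of counting measure and Lebesgue measure. For $u\in B$, let $\Phi u$ be the indicator function of $\{(i,t)\in E:u(i)/t>1\}$. Then
$$\|u-v\|=\int_E|\Phi u-\Phi v|=\|\Phi u-\Phi v\|^2_{L^2(E)},\qquad\Phi(u\sqcap v)=\Phi u\cdot\Phi v.\tag{3.6}$$
By Lemma 2.5, $\int_E\prod_{j\in F}\Phi x_{n+j}$ converges for every finite nonempty $F\subset\mathbb Z$. By inclusion and exclusion, the measure of the set
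$$\{(i,t):\Phi x_{n+j}(i,t)=\beta_j\text{ for all }j\in F\}\tag{3.7}$$
converges for every nonzero $\beta\in\{0,1\}^F$.

Let $\Omega=\{0,1\}^{\mathbb Z}\setminus\{0\}$. On each compact set $\Omega_j=\{\omega:\omega_j=1\}$, the limits just obtained define a finite measure, by Kolmogorov's extension theorem. These measures agree on overlaps. Together they form a $\sigma$-invariant measure $\nu$ on $\Omega$ with $\nu(\Omega_0)\le R$.

Fix $y\in\mathcal Y$ and put $\omega(i,t)=\{\Phi y_j(i,t)\}_{j\in\mathbb Z}$. Let $\nu_y$ be the image of the measure of $E$ under this map, restricted to $\Omega$. Since $\Phi x_{n_k+j}\to\Phi y_j$ almost everywhere, Fatou's lemma applied to (3.7) gives $\nu_y\le\nu$ on the cylinders in each $\Omega_j$. Hence $\nu_y\le\nu$ on all Borel sets.

We claim that, for almost every $(i,t)$, the sequence $\omega(i,t)$ is periodic or has finite support.

Order $\{0,1\}^{\mathbb Z}$ coordinatewise. On the invariant set $\{\sigma^k\omega\ge\omega\}$, each function $\omega_{j+k}-\omega_j$ is nonnegative and has $\nu$-integral zero. Hence $\sigma^k\omega=\omega$ almost everywhere on this set. The same holds on $\{\sigma^k\omega\le\omega\}$. So the set $\mathcal N$ of nonperiodic $\omega$ which are comparable with $\sigma^k\omega$ for some $k\ge1$ is $\nu$-null.

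For fixed $i$ and a fixed sign of $t$, the sequences $\omega(i,t)$ form a totally ordered set. Its closure is totally ordered too. Remove $\mathcal N$ and all periodic sequences from this closure, and call the remainder $\Gamma$. The sets $\sigma^j\Gamma$ are pairwise disjoint. Therefore
$$\int_\Gamma\sum_j\omega_j\,d\nu=\sum_j\nu(\sigma^j\Gamma\cap\Omega_0)\le R,$$
and $\nu$-almost every element of $\Gamma$ has finite support. Since $\nu_y\le\nu$, the claim follows.

Now set
$$s_i^+=\max\Big\{0,\limsup_{|j|\to\infty}y_j(i)\Big\},\qquad s_i^-=\min\Big\{0,\liminf_{|j|\to\infty}y_j(i)\Big\}.$$
Let $g_j(i)$ be the point of $[s_i^-,s_i^+]$ nearest to $y_j(i)$, and put $d_j=y_j-g_j$. Property (D2) is immediate.

If $s_i^-<t<s_i^+$, then $\omega(i,t)$ has infinite support, so it is periodic for almost every such $t$. In this range $\Phi g_j(i,t)=\omega_j(i,t)$, and outside it $\Phi g_j(i,t)=0$. For $h\in m!\,\mathbb Z$, we obtain
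$$\|g_{j+h}-g_j\|\le2\,\nu\{\omega\in\Omega_0:\omega\text{ is periodic and }\sigma^{m!}\omega\ne\omega\}.$$
The right-hand side tends to zero as $m\to\infty$, which is (D1).

Finally, $\Phi d_j(i,t)$ equals $\omega_j(i,t+s_i^+)$ for $t>0$ and $\omega_j(i,t+s_i^-)$ for $t<0$. These sequences have finite support. Write $|\omega|=\sum_j\omega_j$. For distinct $j_1,\dots,j_K$, the invariance of $\nu$ gives
$$\Big\|\frac1K\sum_l\Phi d_{j_l}\Big\|_{L^2(E)}^2\le\int_{|\omega|<\infty}\Big(\frac1K\sum_l\omega_{j_l}\Big)^2d\nu\le\int_{|\omega|<\infty}\omega_0\min\Big\{1,\frac{|\omega|}K\Big\}\,d\nu.$$
The last integral tends to zero as $K\to\infty$. If $\|e\|\le L$ and $\|e-d_j\|<\|e\|-\varepsilon$, then (3.6) gives
$$\|\Phi e-\Phi d_j\|_{L^2(E)}<\|\Phi e\|_{L^2(E)}-\frac{\varepsilon}{2\sqrt L}.$$
So (D3) follows by convexity in $L^2(E)$, as in Step 2.

**Step 4.** For every admissible $p$, we show that $\{g_j\}$ is an orbit of $T$.

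Let $y\in\mathcal Y$ be defined by $\{n_k\}$. Then $y_j\in C$, and Lemma 2.1 gives
$$c_j:=\lim_k\|x_{n_k+j}-y_j\|^p=r^p-\|y_j\|^p.$$
For $m\ge0$, we have $\|x_{n_k+j+m}-T^my_j\|\le\|x_{n_k+j}-y_j\|$. Passing to the limit by Lemma 2.1 yields
$$\|T^my_j-y_{j+m}\|^p\le c_j-c_{j+m}=\|y_{j+m}\|^p-\|y_j\|^p.\tag{3.8}$$

By (D1) and (D2), $\sigma^{m!}y\to g$ entrywise. Thus $g\in\mathcal Y$, and (3.8) applies to $g$. It shows that the limit periodic sequence $\|g_j\|$ is nondecreasing, hence constant. A second use of (3.8) gives $Tg_j=g_{j+1}$.

**Step 5.** We show that $d_j=0$ for all $j$.

The idea is that each time $n_k$ starts a copy of the dispersing term which then stays in the orbit forever. Property (D3) leaves room for only boundedly many copies.

Pass to a subsequence so that $\{n_k\}$ is eventually constant modulo every positive integer. By (D1), the limit
$$a_n=\lim_{k\to\infty}g_{n-n_k}\tag{3.9}$$
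exists uniformly in $n\in\mathbb Z$. It defines a limit periodic orbit of $T$. Put $e_n=x_n-a_n$. Then $\|e_n\|$ decreases to some $\rho$.

We have $e_{n_k+j}\rightharpoonup d_j$ and $\|e_{n_k+j}-d_j\|^p\to c_j$. Hence Lemma 2.1 gives
$$\rho^p=c_j+\|d_j\|^p\qquad(j\in\mathbb Z).\tag{3.10}$$
By (3.8), $c_j$ decreases to some $c\ge0$ as $j\to+\infty$.

Suppose that some $d_j$ is nonzero. Then $c<\rho^p$ by (3.10). Choose $\varepsilon>0$, and then $j_0\geq0$, such that
$$c^{1/p}+4\varepsilon<\rho,\qquad c_{j_0}^{1/p}<c^{1/p}+\varepsilon,\qquad c_{j_0}-c<\varepsilon^p.$$
There is $k_0$ such that, for all $k\ge k_0$,
$$\|x_{n_k+j_0}-y_{j_0}\|<c^{1/p}+\varepsilon,\qquad\sup_j\|a_{n_k+j}-g_j\|<\varepsilon.$$
Let $k\ge k_0$ and $n\ge n_k+j_0$, and write $j=n-n_k$. Nonexpansiveness and (3.8) give
$$
\begin{aligned}
\|e_n-d_j\|&\le\|x_n-T^{j-j_0}y_{j_0}\|+\|T^{j-j_0}y_{j_0}-y_j\|+\|g_j-a_n\|\\
&<c^{1/p}+3\varepsilon\\
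&<\|e_n\|-\varepsilon.
\end{aligned}
$$
The number of distinct indices $j=n-n_k$ for which this holds tends to infinity with $n$. Since $\|e_n\|\le\|e_0\|$, this contradicts (D3). Hence $d=0$.

**Step 6.** We show that $\{a_n\}$ does not depend on the subsequence.

By Step 5, every sequence of integers tending to infinity has a subsequence along which $x_n-a_n\rightharpoonup0$, for some limit periodic orbit $\{a_n\}$. Let $\{a_n\}$ and $\{a_n'\}$ be two orbits obtained in this way. Let $\rho$ and $\rho'$ be the limits of $\|x_n-a_n\|$ and $\|x_n-a'_n\|$.

The sequence $\|a_n-a_n'\|$ is nonincreasing and limit periodic, so it is a constant $\delta$. Take a subsequence along which $x_n-a_n\rightharpoonup0$ and $a_n-a_n'$ converges in norm. Lemma 2.1 gives $\rho'^p=\rho^p+\delta^p$. By symmetry, $\rho^p=\rho'^p+\delta^p$. Thus $\delta=0$, and $x_n-a_n\rightharpoonup0$ along the full sequence.

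If $p>1$, then (3.9) shows that $\{a_n(i)\}_n$ is a translate of the periodic sequence $g(i)$. The fixed point moved to $0$ was arbitrary, so (3.5) gives (3.1). $\square$

The theorem gives an exact criterion for convergence of the Picard iteration.

**Corollary 3.2.** *Let $p$ and $C$ be as in Theorem 3.1, and let $T:C\to C$ be nonexpansive with $Fix(T)\ne\emptyset$. The following are equivalent.*

(a) *For every $x\in C$, there is $z\in Fix(T)$ with $T^nx\rightharpoonup z$.*

(b) *Every periodic point of $T$ is a fixed point.*

*Proof.* Clearly (a) implies (b). Suppose that (a) fails, and reduce case (i) to $C=B$ as before. Theorem 3.1 gives a nonconstant limit periodic orbit $\{a_n\}$. Put $\varepsilon=\|a_1-a_0\|/3>0$, and choose $P\ge1$ with $\|a_{kP}-a_0\|\le\varepsilon$ for all $k\in\mathbb Z$. The set
$$\{u\in C:\|u-a_{kP}\|\le\varepsilon\text{ for all }k\in\mathbb Z\}$$
contains $a_0$ and is invariant under $T^P$. By Lemma 2.2, it contains a point $u$ with $T^Pu=u$. Since $\|u-a_0\|\le\varepsilon$ and $\|Tu-a_1\|\le\varepsilon$, we have $Tu\ne u$. So (b) fails. $\square$

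In continuous time, periodic motion disappears.

**Corollary 3.3.** *Let $p$ and $C$ be as in Theorem 3.1, and let $\{U(t)\}_{t\ge0}$ be a strongly continuous semigroup of nonexpansive self-mappings of $C$. If $\{U(t)x\}$ is bounded, then $U(t)x\rightharpoonup z$ as $t\to\infty$, where $z\in C$ is a common fixed point.*

*Proof.* Fix $i$ and put $f(t)=(U(t)x)(i)$. This function is uniformly continuous, since $\|U(t+h)x-U(t)x\|\le\|U(h)x-x\|$. Given $\varepsilon>0$, choose $\tau>0$ so that $f$ oscillates by at most $\varepsilon$ on every interval of length $2\tau$.

Apply Theorem 3.1 to $U(\tau)$ and to $U(\sqrt2\,\tau)$. We obtain positive numbers $P\in\tau\mathbb N$ and $P'\in\sqrt2\,\tau\mathbb N$, and a number $t_0$, such that
$$|f(t+kP)-f(t)|\le3\varepsilon,\qquad|f(t+kP')-f(t)|\le3\varepsilon$$
for all $t\ge t_0$ and all integers $k\ge0$. Since $P/P'$ is irrational, every sufficiently large number is within $\tau$ of some $kP+lP'$ with $k,l\ge0$. Hence $|f(t)-f(t_0)|\le7\varepsilon$ for all large $t$. So $f$ converges.

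Thus $U(t)x\rightharpoonup z$ for some $z\in B$. For any $h>0$, uniqueness in Theorem 3.1 shows that the limit periodic orbit associated with $U(h)$ and $x$ is the constant sequence $z$. Hence $z\in C$ and $U(h)z=z$. $\square$

**Corollary 3.4.** *Let $1<p<\infty$, $p\ne2$, and let $A$ be any $m$-accretive operator in real $\ell^p$ with $A^{-1}(0)\ne\emptyset$. Then every trajectory of the semigroup generated by $A$ converges weakly to a zero of $A$.*

*Proof.* Put $D=\overline{Dom(A)}$ and $R_n=(I+A/n)^{-1}$. By Lemmas 2.3 and 2.6(a), $R_nw\to w$ whenever $w$ lies on a segment between two points of $D$. So $D$ is convex.

The mappings $R_n$ fix every zero of $A$, so $\{R_nu\}$ is bounded for every $u\in B$. Their pointwise weak limit along a free ultrafilter is a nonexpansive retraction onto $D$. Now apply Corollary 3.3 and Lemma 2.6(a). $\square$

**Remark 3.5.** The following examples show the limits of Theorem 3.1.

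(1) The theorem fails in $\ell^2$, because of irrational rotations of a coordinate plane. It fails in every $L^p[0,1]$, because of irrational translations modulo $1$ applied to $\cos2\pi t$. The corresponding flows show that Corollary 3.3 fails in these spaces too.

(2) Even integers must be excluded in (ii). If $p$ is even and $N>p/2$, the sum $\sum_{l=0}^{N-1}\cos^p(\theta-\pi l/N)$ does not depend on $\theta$. So $\ell^p$ contains a Euclidean plane, and an irrational rotation of that plane is a counterexample. We do not know whether (ii) can be extended to $p=1$.

(3) There is no analogue in $c_0$ or $\ell^\infty$. Given any numbers $\theta_i\in[0,1]$, the mapping
$$Tu=\Big(\sup_{i\ge2}\theta_i|u(i)|,\ 0,\ u(2),\ u(3),\dots\Big)$$
is nonexpansive and fixes $0$. If $x$ is the second unit vector, then $(T^nx)(1)=\theta_{n+1}$ for $n\ge1$.

(4) The shift shows that $\rightharpoonup$ cannot be replaced by norm convergence. A permutation with cycles of unbounded length shows that $\{a_n\}$ need not be periodic. A cycle of $q$ unit vectors with one change of sign gives $P_i=2q$ and equality in (3.1).

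(5) For $p=1$, even a single coordinate of $\{a_n\}$ may fail to be periodic. Index the coordinates by a symbol $*$ and the pairs $(k,l)$ with $k\ge1$ and $1\le l<2^k$. Define
$$
\begin{aligned}
(Tu)(*)&=\sum_ku(k,2^k-1),\\
(Tu)(k,1)&=\min\{(u(*)-1+2^{1-k})^+,\,2^{-k}\},\\
(Tu)(k,l+1)&=u(k,l)\qquad(1\le l<2^k-1).
\end{aligned}
$$
This mapping is nonexpansive. Starting from the unit vector at $*$, a mass $2^{-k}$ runs around a loop of length $2^k$, for every $k$. The orbit is therefore limit periodic. Its coordinate at $*$ at time $n\ge1$ is $1-2^{-v}$, where $2^v$ is the largest power of $2$ dividing $n$. This takes infinitely many values.

Theorem 3.1 applies to any stationary splitting scheme whose one-step mapping satisfies its hypotheses, whether or not the scheme is relaxed. It also applies to every order preserving, sum preserving self-mapping of the positive cone of $\ell^1$, since such mappings are nonexpansive [9] and fix $0$. These are the countable-state versions of the diffusion models of [1].

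We end by returning to the problem of [24], with no inverse-strong accretivity of $S$. Let $J$ be the normalized duality mapping. Following [24], $T$ is a *$\kappa$-strict pseudocontraction*, where $0<\kappa<1$, if
$$\langle(I-T)u-(I-T)v,J(u-v)\rangle\ge\kappa\|(I-T)u-(I-T)v\|^2$$
for all $u$ and $v$. The passage below from a flow to an algorithm uses the known method of asymptotic equivalence [16, 18].

**Theorem 3.6.** *Let $B$ be real $\ell^p$, $1<p<\infty$, $p\ne2$. Let $M$ be $m$-accretive, and let $T:B\to B$ be a $\kappa$-strict pseudocontraction. Let $S:B\to B$ be accretive and satisfy*
$$\|Su-Sv\|\le L\big(\|u-v\|+\|u-v\|^\theta\big)\qquad(u,v\in B)$$
*for some $L>0$ and $\theta\in(0,1]$. Assume that $Z=Fix(T)\cap(S+M)^{-1}(0)$ is nonempty.*

*Let $\lambda_n>0$ satisfy $\sum\lambda_n=\infty$ and $\sum\lambda_n^r<\infty$ for every $r>1$; for example, take $\lambda_n=1/(n+1)$. Then, for every $x_0\in B$, the sequence*
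$$x_{n+1}=(I+\lambda_nM)^{-1}\big(x_n-\lambda_n(Sx_n+x_n-Tx_n)\big)$$
*converges weakly to a point of $Z$.*

*Proof.* The operator $I-T$ is accretive and Lipschitz. So $G=S+I-T$ has the same properties as $S$, and $A=G+M$ is $m$-accretive by Lemma 2.6(c).

Fix $z\in Z$. If $0\in Au$, the accretivity of $S+M$ gives $\langle u-Tu,J(u-z)\rangle\le0$, and so $Tu=u$. Hence $A^{-1}(0)=Z$. After translating $z$ to $0$ and moving a constant vector from $G$ to $M$, we may assume that $G0=0$ and $0\in M0$.

Put $q=\min\{p,2\}$, $s=\max\{p,2\}$ and $y_n=x_n-\lambda_nGx_n$. The space $B$ is $q$-uniformly smooth and $s$-uniformly convex. Thus [23] there are constants $k_1,k_2>0$ such that
$$\|u+v\|^q\le\|u\|^q+q\|u\|^{q-2}\langle v,Ju\rangle+k_1\|v\|^q,$$
where the middle term is zero for $u=0$, and
$$\Big\|\frac{u+v}2\Big\|^s\le\frac{\|u\|^s+\|v\|^s}2-k_2\|u-v\|^s.$$

The first inequality gives
$$\|x_{n+1}\|^q\le\|y_n\|^q\le\|x_n\|^q+O(\lambda_n^q)(1+\|x_n\|^q).$$
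So $\{x_n\}$ is bounded, and $\|y_n\|^s\le\|x_n\|^s+O(\lambda_n^q)$.

The accretivity of $M$ gives $\|x_{n+1}\|\le\|(x_{n+1}+y_n)/2\|$. By the second inequality,
$$2k_2\|x_{n+1}-y_n\|^s\le\|x_n\|^s-\|x_{n+1}\|^s+O(\lambda_n^q).$$
Therefore $\sum\|x_{n+1}-x_n\|^s<\infty$. By Hölder's inequality, the vectors $\varepsilon_n=\lambda_n(Gx_{n+1}-Gx_n)$ have summable norms. Moreover,
$$x_{n+1}=(I+\lambda_nA)^{-1}(x_n+\varepsilon_n).$$

For $n\ge N$, the point $x_n$ is thus within $\sum_{k\ge N}\|\varepsilon_k\|$ of the corresponding term of the exact resolvent iteration started at $x_N$. Apply Lemma 2.6(b) to that iteration, using $\sum\lambda_n^2<\infty$. For every $\delta>0$, we obtain a point $u\in Dom(A)$ and times $t_n\to\infty$ such that
$$\limsup_{n\to\infty}\|x_n-U(t_n)u\|\le\delta.$$
By Corollary 3.4, $U(t_n)u$ converges weakly to a point of $Z$. All weak cluster points of $\{x_n\}$ lie within $\delta$ of that point. Since $\delta$ is arbitrary and $Z$ is closed, there is exactly one cluster point, and it belongs to $Z$. $\square$

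Theorem 3.6 is false for $p=2$. Take $M=0$ and $T=I$, and let $S$ rotate a coordinate plane by a right angle and vanish on the other coordinates. In that plane, the iteration reads $x_{n+1}=(1-\mathrm i\lambda_n)x_n$, and it does not converge unless $x_0=0$.
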